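# Covert Communication Under an Audit of the Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** In covert communication over a quantum channel, the warden is usually given at most the environment of the channel. We ask what can be sent if the receiver, after decoding, must surrender the channel output as well, and the warden tests whether output and environment are jointly in their pure innocent state.

Consider a finite-dimensional channel whose innocent outputs have full support and whose innocent input cannot be imitated to first order. The best probability of conveying $r\sqrt n$ nats in $n$ uses and passing the audit tends to $\exp(-r^2/4\kappa^2)$, with a single-letter constant $\kappa$. This law is the same for bits and qubits, and an unlimited secret key does not change it. If the warden's channel is also injective, unassisted codewords that are entangled only within blocks of bounded length carry a bounded number of bits, however large $n$ is.

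For every finite-dimensional channel with a pure innocent input, we also give single-letter formulas for the linear-rate capacity and for the exact strong converse exponent of classical messages.

## I. Introduction

Covert communication aims to hide the fact that a channel is in use. Its usual price is the square root law: $n$ channel uses carry on the order of $\sqrt n$ bits [2]–[4]. The constant is known for classical-quantum channels [5], [6]. Entanglement assistance can add a logarithmic factor [7], and some quantum channels allow positive rates [8]. Achievable rates for covert qubits were obtained in [9].

Kimelfeld, Bash and Pereg [1] study a warden, Willie, who holds the whole environment. Let $\sigma_x$ and $\omega_x$ be the outputs of Bob and Willie for the input $|x\rangle$, where $|0\rangle$ is innocent. Each non-innocent symbol in their codes carries $D(\sigma_1\|\sigma_0)$ secret nats with a key, or $D(\sigma_1\|\sigma_0)-D(\omega_1\|\omega_0)$ nats of entanglement without one. They point out that their entanglement encoder is isometric, so Alice discards nothing that Willie could collect. Their decoder does discard a system, namely a purification of Willie's state.

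What if Willie collects this too? Suppose that Bob is an intermediate node, or a user of equipment that will be inspected. He may process the output and keep whatever he extracts, but he must then hand the output systems back. Willie ends up with *both* outputs of the channel isometry. If Bob did nothing, Willie would see Alice's input without noise. Bob must therefore read the signal and also remove it. We call this model *communication under audit*. To our knowledge it has not been studied before.

Under the two regularity assumptions of Section III-B, the optimal probability of delivering $r\sqrt n$ nats and passing the audit converges to $\exp(-r^2/4\kappa^2)$. For a qubit input,

$$
\kappa=\frac{[D(\sigma_1\|\sigma_0)-D(\omega_1\|\omega_0)]_+}{\min_{z\in\mathbb C}\|\omega_1-\omega_0+z\,\omega_{01}+\bar z\,\omega_{01}^\dagger\|_*}, \tag{1}
$$

where $\omega_{01}$ is the image of $|0\rangle\langle1|$ under Willie's channel and $\|\cdot\|_*$ is the Bures norm at $\omega_0$. Thus the numerator that governs entanglement generation in [1] now limits even classical communication with an unlimited key. Our converse covers every input dimension and arbitrary entangled codewords, whereas the converse in [1] proceeds through the classical-quantum channel of a fixed input basis. This generality matters. When Willie's channel is injective, unentangled codewords cannot convey even one bit with small error and detection probabilities, absent pre-shared entanglement.

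Several ingredients come from earlier work. The link between entanglement and classical messages that leave no record in the environment is due to Devetak [10] and Harrow [11]. Our achievability proof is the father protocol [12] in its decoupling form [13], [14], with a suitable choice of purification. Bounds on entropy and communication by a modular Hamiltonian appear in [15], [16], and a constant-factor relaxation of classical channel coding appears in [17]. The main new tool is a semidefinite program for the audit, together with a multiplicative bound on its value. This bound is tight on the $\sqrt n$ scale under our assumptions, and gives the exact exponent for classical messages over every channel. General strong converse theorems have recently been obtained for ordinary and private communication [18], [19], where the capacities are regularized. The formulas here are single-letter.

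Section II fixes notation, and Section III presents the model and results. Sections IV–VI contain the proofs. Section VII discusses their scope.

## II. Basic Definitions

All spaces are finite-dimensional and logarithms are natural. We write $H$ for the entropy, $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity, and $\|\cdot\|$ for the vector or operator norm. Maximally entangled and maximally mixed states are denoted by $\Phi$ and $\pi$. Functions of a positive operator are taken on its support, and identity factors are often omitted.

The channel is an isometry $V:\mathcal H_A\to\mathcal H_B\otimes\mathcal H_W$, with $d_A\ge2$. Its marginals are $\mathcal N_{A\to B}$ and $\mathcal N^c_{A\to W}$, and we put $\sigma_\rho=\mathcal N(\rho)$ and $\omega_\rho=\mathcal N^c(\rho)$. The innocent output has the Schmidt decomposition

$$
|\psi\rangle=V|0\rangle=\sum_i\sqrt{\lambda_i}\,|e_i\rangle|f_i\rangle,\qquad\lambda_i>0,
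$$

with marginals $\sigma_0,\omega_0$. Let $|\Gamma\rangle=\sum_i|e_i\rangle|f_i\rangle$ and $\Pi_\perp=\mathbb 1-|0\rangle\langle0|$, and let $\Pi_0$ project onto $\operatorname{supp}\omega_0$. For every function $g$,

$$
(g(\sigma_0)\otimes\mathbb 1)|\psi\rangle=(\mathbb 1\otimes g(\omega_0))|\psi\rangle. \tag{2}
$$

If $\omega_0$ is invertible, the Bures norm of a traceless Hermitian $Y$ is

$$
\|Y\|_*=\Big(\sum_{i,j}\frac{2|\langle f_i|Y|f_j\rangle|^2}{\lambda_i+\lambda_j}\Big)^{1/2}=\max_X\operatorname{Tr}XY. \tag{3}
$$

The maximum is over Hermitian $X$ with $\operatorname{Tr}\omega_0X=0$ and $\operatorname{Tr}\omega_0X^2\le1$, and the equality follows from Cauchy–Schwarz. By [20],

$$
F(\omega_0+\alpha Y,\omega_0)=1-\tfrac14\alpha^2\|Y\|_*^2+O(\alpha^3). \tag{4}
$$

## III. Covert Communication Under Audit

### A. Coding Definitions

**Definition 1.** In an $(M,T,E,n)$ code, Alice has a uniform message $m\in\{1,\dots,M\}$ and the system $Q$ of a state $\Phi_{RQ}$ of Schmidt rank $T$. She shares with Bob an independent random key $k$ of any size and a state $\Phi_{A_0B_0}$ of Schmidt rank $E$. She applies an encoder $\mathcal F^{(m,k)}_{QA_0\to A^n}$ and sends $A^n$ through $V^{\otimes n}$. Bob applies a decoder $\mathcal D^{(k)}_{B^nB_0\to\widehat M\widehat QB^n}$ and hands $B^n$ to Willie. All other systems of Alice and Bob, including their workspace, stay private.

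Two commuting projective tests measure performance.

1. *Reliability.* The register $\widehat M$ holds $m$, and $R\widehat Q$ is found in $\Phi$. This test fails with probability $\varepsilon$.
2. *Audit.* The system $B^nW^n$ is found in $\psi^{\otimes n}$. This test fails with probability $\delta$.

The probability of passing both is $P\ge1-\varepsilon-\delta$. Its supremum over codes is $P_n^*(M,T,E)$. Entanglement generation in the sense of [1] is the case $M=E=1$.

**Remark 1.** The audit is Willie's most powerful test with no false alarms. It also controls every other test, since his final state $\tau$ satisfies $\delta\le\frac12\|\tau-\psi^{\otimes n}\|_1\le\sqrt\delta$. The upper bound holds on average even when $m$ and $k$ are revealed, so secrecy is automatic. The relative entropy criterion of [1] is unsuitable here, because $D(\tau\|\psi^{\otimes n})$ is infinite unless $\tau=\psi^{\otimes n}$.

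**Definition 2.** A nonnegative triple $(L_{\rm C},L_{\rm Q},L_{\rm E})$ is achievable if the following holds for all $\varepsilon_0,\delta_0\in(0,1)$ and all large $n$. There is a code with $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$ whose sizes $M,T,E$ equal $\lceil e^{L\sqrt{n\delta_0}}\rceil$ for $L=L_{\rm C},L_{\rm Q},L_{\rm E}$, respectively. The capacity region is the closure of the achievable set.

### B. Assumptions

**(A1)** *Full support.* The states $\sigma_0$ and $\omega_0$ are invertible. This is the pair of support conditions in [1], after unused output dimensions are deleted.

**(A2)** *No first-order imitation.* There is a constant $c$ such that $\operatorname{Tr}\Pi_\perp\rho\le c\|\omega_\rho-\omega_0\|_1$ for all states $\rho$.

Condition (A2) is the counterpart of a non-redundant innocent symbol [4], and a condition of this type is used in [21]. It holds whenever the linear map $\mathcal N^c$ is injective.

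Pull the modular Hamiltonian of $\psi$ back to the input:

$$
K=V^\dagger(\mathbb 1\otimes\log\omega_0-\log\sigma_0\otimes\mathbb 1)V.
$$

Let $\kappa$ be the least nonnegative number such that

$$
\operatorname{Tr}K\rho\le\kappa\,\|\omega_\rho-\omega_0\|_*\quad\text{for all states }\rho. \tag{5}
$$

By (2), $K|0\rangle=0$. Hence $K\le\|K\|\Pi_\perp$, and $\kappa$ is finite by (A2).

For $d_A=2$, every other state differs from $|0\rangle\langle0|$ by a positive multiple of $|1\rangle\langle1|-|0\rangle\langle0|+z|0\rangle\langle1|+\bar z|1\rangle\langle0|$, and every $z\in\mathbb C$ occurs. Moreover, $H(\sigma_1)=H(\omega_1)$ gives $\langle1|K|1\rangle=D(\sigma_1\|\sigma_0)-D(\omega_1\|\omega_0)$. This proves (1). For a qubit, (A2) says exactly that the denominator in (1) is nonzero.

### C. Capacity Theorem

**Theorem 1.** Assume (A1) and (A2). Suppose that $\log E_n=O(\sqrt n)$ and

$$
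\frac1{\sqrt n}\log\frac{M_nT_n}{E_n}\to r\in\mathbb R\setminus\{0\}.
$$

Then

$$
\lim_{n\to\infty}P_n^*(M_n,T_n,E_n)=\begin{cases}1,&r<0,\\ \exp(-r^2/4\kappa^2),&r>0,\end{cases}
$$

where the second expression is $0$ if $\kappa=0$. Whenever the limit is positive, it is attained by keyless codes with $\varepsilon\to0$.

The proof is in Section IV.

**Corollary 2.** Under (A1) and (A2), the capacity region is

$$
L_{\rm C}+L_{\rm Q}\le2\kappa+L_{\rm E}.
$$

*Proof.* Put $L=L_{\rm C}+L_{\rm Q}-L_{\rm E}$ and apply Theorem 1 with $r=L\sqrt{\delta_0}$. Every triple with $0\ne L<2\kappa$ is achievable, since $e^{-\delta_0}>1-\delta_0$. Conversely, an achievable triple with $L>0$ satisfies $1-\varepsilon_0-\delta_0\le\exp(-L^2\delta_0/4\kappa^2)$. Let $\varepsilon_0\to0$ and then $\delta_0\to0$. ∎

On this scale a qubit costs no more than a bit, and each pre-shared ebit buys one more of either.

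**Remark 2.** Bob needs no advance notice of the transmission. Take the keyless codes of Theorem 1 with $nM_n$ messages, and split the messages into $n$ equal groups. Let $\varepsilon_j,\delta_j$ be the failure probabilities given group $j$. Let $\Lambda_j$ be the measurement operator for decoding into that group, and $p_j$ its probability when Alice is silent.

The $p_j$ average to at most $1/n$. Minimizing $\delta_j+(\varepsilon_j+p_j)/\sqrt{\varepsilon+1/n}$ therefore gives a group with $\varepsilon_j,p_j\to0$ and $\delta_j\le\delta+o(1)$. Use only this group. Bob first measures $\{\Lambda_j,\mathbb 1-\Lambda_j\}$ and decodes only on the first outcome. By the gentle measurement lemma, this disturbs the state by $o(1)$ whether or not Alice transmits.

### D. Unentangled Codewords

Call a code *$b$-local* if each channel input is a mixture of pure states that factorize over blocks of at most $b$ channel uses. The partition into blocks may differ between the pure states.

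**Theorem 3.** Assume (A1) and that $\mathcal N^c$ is injective. There is a constant $a\ge1$, depending only on the channel and the innocent input, such that every $b$-local $(M,1,1,n)$ code satisfies

$$
\log M\le(1+2a^b)\log(1/P).
$$

The proof is in Section V. The bound does not depend on $n$. For fixed $b$ and small enough $\varepsilon+\delta$, it forces $M=1$. Reaching the square root law requires $b=\Omega(\log n)$, even though the message is classical.

### E. General Channels

We now drop (A1) and (A2). Define

$$
G=(\mathbb 1\otimes\omega_0^{1/2})VV^\dagger(\mathbb 1\otimes\omega_0^{1/2}).
$$

For real $N>0$ and $\theta\in(0,1)$, let

$$
\begin{aligned}
S_n(N)&=\max\{\operatorname{Tr}G^{\otimes n}J:\ J\ge0,\ J_{W^n}\le\mathbb 1,\ J_{B^n}\le\mathbb 1/N\},\\
\Psi(\theta)&=\inf\{c\ge0:\ G\le c\,\xi^\theta\otimes\zeta^{1-\theta}\text{ for some states }\xi_B,\zeta_W\},\\
C_{\rm lin}&=\max\{H(\sigma_\rho):\ \omega_\rho=\omega_0\}-H(\omega_0).
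\end{aligned}
$$

Here $J_{W^n}$ and $J_{B^n}$ are the marginals of $J$.

**Theorem 4.** For every finite-dimensional $V$ and every pure innocent input, the following hold.

(a) For all $n$ and $M$, $\ \frac12S_n(M)\le P_n^*(M,1,1)\le S_n(M)$.

(b) Suppose $\frac1n\log(M_nT_n)\to\mathsf R$. Then $P_n^*(M_n,T_n,1)$ tends to one if $\mathsf R<C_{\rm lin}$, and tends to zero exponentially if $\mathsf R>C_{\rm lin}$.

(c) For every $\mathsf R>0$,

$$
\lim_{n\to\infty}-\frac1n\log P_n^*(\lceil e^{n\mathsf R}\rceil,1,1)=\sup_{0<\theta<1}\,[\theta\mathsf R-\log\Psi(\theta)].
$$

The proof is in Section VI.

### F. Example: Qubit Excitation Channel

The main example in [1] is

$$
V|0\rangle=\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle,\qquad V|1\rangle=|1\rangle_B|0\rangle_W.
$$

For $0<p<1$, (A1) holds. We have $\omega_1=|0\rangle\langle0|$ and $\omega_{01}=\sqrt p\,|1\rangle\langle0|$, so $\mathcal N^c$ is injective. The minimum in (1) is at $z=0$, and

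$$
\kappa=\sqrt{\frac{1-p}{p}}\,\Big[\log\frac{1-p}p\Big]_+.
$$

For $p<1/2$, each excitation yields $\log\frac{1-p}p$ nats of entanglement, as it does in [1] without an audit.

Classical communication changes sharply. Without an audit, product codewords and a key yield $\log(1/p)$ nats per excitation for every $p\in(0,1)$. Under audit and without pre-shared entanglement, product codewords carry $O(1)$ nats in total. For $p\ge1/2$, no unassisted code has a positive rate on the $\sqrt n$ scale, whatever the key.

## IV. Proof of Theorem 1 (Square Root Law)

### A. Analytic Tools

We use two published results on the smooth min-entropy $H^\eta_{\min}$.

*Decoupling* [14, Th. 3.1]. Let $\rho_{AR}$ be a state, and let $\mathcal T_{A\to W}$ be completely positive with normalized Choi operator $\tau_{A'W}$ of trace at most one. For Haar-random $U$,

$$
\mathbb E\,\|\mathcal T(U\rho U^\dagger)-\tau_W\otimes\rho_R\|_1\le e^{-\frac12H^\eta_{\min}(A|R)_\rho-\frac12H^\eta_{\min}(A'|W)_\tau}+12\eta. \tag{6}
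$$

*Rényi bound* [22, Th. 7]. For a state $\tau$ and $0<s\le1$,

$$
H^\eta_{\min}(A'^n|W^n)_{\tau^{\otimes n}}\ge-\frac ns\log\operatorname{Tr}[\tau_{A'W}^{1+s}\tau_W^{-s}]-\frac1s\log\frac2{\eta^2}. \tag{7}
$$

The next three lemmas need neither (A1) nor (A2).

**Lemma 5.** With $N=MT/E$ and any $\theta\in(0,1)$,

$$
P_n^*(M,T,E)\le S_n(N)\le N^{-\theta}\Psi(\theta)^n.
$$

The second inequality holds for every real $N>0$.

*Proof.* For the first inequality, regard $V^{\otimes n}$ as a single channel, so that we may take $n=1$. Fix the best key value. Allow Alice to prepare any state on $RAB_0$. By linearity, we may take this to be a pure state $\phi_m$.

Let $U:BB_0\to\widehat M\widehat QBB_1$ be an isometric dilation of the decoder. Given $m$, the success probability $P_m$ is the squared norm of the vector $\langle m|\langle\Phi|\langle\psi|UV|\phi_m\rangle\in\mathcal H_{B_1}$. Let $|c_m\rangle$ be a unit vector parallel to it, and define operators from $BB_0$ to $B$ by

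$$
D_{mt}=\langle m|_{\widehat M}\langle t|_{\widehat Q}\langle c_m|_{B_1}U.
$$

They satisfy $\sum_{m,t}D_{mt}^\dagger D_{mt}\le\mathbb 1$. By Cauchy–Schwarz,

$$
P_m=\frac1T\Big|\sum_t\langle t|_R\langle\psi|D_{mt}V|\phi_m\rangle\Big|^2\le\frac1T\sum_t\|V^\dagger D_{mt}^\dagger|\psi\rangle\|^2. \tag{8}
$$

Since $|\psi\rangle=\omega_0^{1/2}|\Gamma\rangle$, this gives $P\le\operatorname{Tr}GJ$ for

$$
J=\frac1{MT}\sum_{m,t}\operatorname{Tr}_{B_0}\big[D_{mt}^\dagger|\Gamma\rangle\langle\Gamma|D_{mt}\big].
$$

Both marginals of $|\Gamma\rangle\langle\Gamma|$ are projectors. Each $D_{mt}$ is a contraction, so $J_W\le\mathbb 1$. Also $J_B\le\frac1{MT}\operatorname{Tr}_{B_0}\sum D_{mt}^\dagger D_{mt}\le\frac E{MT}\mathbb 1$. Thus $J$ is feasible.

For the second inequality, suppose $G\le c\,\xi^\theta\otimes\zeta^{1-\theta}$. Take tensor powers and apply the arithmetic–geometric mean inequality to commuting operators:

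$$
N^\theta G^{\otimes n}\le c^n\big[\theta N\,\xi^{\otimes n}\otimes\mathbb 1+(1-\theta)\,\mathbb 1\otimes\zeta^{\otimes n}\big].
$$

The bracket has trace at most one against every feasible $J$. ∎

**Lemma 6.** Let $\xi_B$ be an invertible state, and let $X$ be Hermitian on $\operatorname{supp}\omega_0$ with $\operatorname{Tr}\omega_0X=0$. For small $\theta>0$, put

$$
\zeta_\theta=\omega_0^{1/2}(\Pi_0+\theta X)\omega_0^{1/2},\qquad Z_\theta=V^\dagger\big(\xi^{-\theta}\otimes\omega_0^{1/2}\zeta_\theta^{\theta-1}\omega_0^{1/2}\big)V.
$$

Then $\Psi(\theta)\le\|Z_\theta\|$, and

$$
Z_\theta=V^\dagger\big[\mathbb 1\otimes\Pi_0+\theta\big(\mathbb 1\otimes(\log\omega_0-X)-\log\xi\otimes\Pi_0\big)\big]V+O(\theta^2). \tag{9}
$$

*Proof.* The operator $\zeta_\theta$ is a state with the same support as $\omega_0$. If the range of $Y$ lies in the support of $\Omega\ge0$, then $YY^\dagger\le\|Y^\dagger\Omega^{-1}Y\|\,\Omega$. Apply this with $Y=\omega_0^{1/2}V$ and $\Omega=\xi^\theta\otimes\zeta_\theta^{1-\theta}$.

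The expansion follows from $\zeta_\theta^\theta=\Pi_0+\theta\log\omega_0+O(\theta^2)$ and $\omega_0^{1/2}\zeta_\theta^{-1}\omega_0^{1/2}=(\Pi_0+\theta X)^{-1}$. ∎

**Lemma 7.** Let $\rho$ satisfy $\operatorname{supp}\omega_\rho\subseteq\operatorname{supp}\omega_0$, and let $\tau_{A'BW}$ result from applying $V$ to a purification of $\rho$. Suppose $0<\eta<1$, $MTE\le d_A^n$, and

$$
\begin{aligned}
\log(MT/E)&\le H^\eta_{\min}(A'^n|W^n)_{\tau^{\otimes n}}-2\log(1/\eta),\\
\log(MTE)&\le H^\eta_{\min}(A'^n)_{\tau^{\otimes n}}-2\log(1/\eta).
\end{aligned} \tag{10}
$$

Then there is a keyless $(M,T,E,n)$ code with $\varepsilon=O(\sqrt\eta)$ and $1-\delta=F(\omega_\rho,\omega_0)^n+O(\sqrt\eta)$. The implied constants are absolute.

*Proof.* It suffices to treat $M=1$. Indeed, a quantum message of dimension $MT$ can be split into two factors and the first factor used classically. This leaves $\delta$ unchanged and does not increase $\varepsilon$. We may also assume that $\eta$ is small.

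Embed $QA_0$ in $A^n$ and define

$$
|\chi\rangle=d_A^{n/2}\sqrt{\rho^{\otimes n}}\,U\,|\Phi\rangle_{RQ}|\Phi\rangle_{A_0B_0}.
$$

Let $\mathcal T(Y)=d_A^n\sqrt{\rho^{\otimes n}}\,Y\sqrt{\rho^{\otimes n}}$. Apply (6) to $(\mathcal N^c)^{\otimes n}\circ\mathcal T$ with reference $R$, and to $\operatorname{Tr}\circ\,\mathcal T$ with reference $RB_0$. The Choi operators are $\tau_{A'W}^{\otimes n}$ and $\tau_{A'}^{\otimes n}$. The input min-entropies are $\log(E/T)$ and $-\log(TE)$. By (10), some $U$ satisfies

$$
\|\chi_{RW^n}-\pi_R\otimes\omega_\rho^{\otimes n}\|_1+\|\chi_{RB_0}-\pi_{RB_0}\|_1\le26\eta,
$$

where $\chi_{RW^n}$ is taken after the channel. In particular, normalizing $\chi$ changes these distances by $O(\eta)$.

We now use Uhlmann's theorem three times.

1. The second distance gives an isometric encoder $QA_0\to A^n$ whose output is $O(\sqrt\eta)$-close to $\chi$.
2. Since $\operatorname{rank}\omega_\rho\le\operatorname{rank}\omega_0\le d_B$, there is a purification $|\psi_\rho\rangle_{BW}$ of $\omega_\rho$ with $|\langle\psi|\psi_\rho\rangle|^2=F(\omega_\rho,\omega_0)$.
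3. The first distance gives an isometry $B^nB_0\to\widehat QB^nB_1$ that takes $V^{\otimes n}|\chi\rangle$ to within $O(\sqrt\eta)$ of $|\Phi\rangle_{R\widehat Q}|\psi_\rho\rangle^{\otimes n}|0\rangle_{B_1}$.

Using the last isometry as the decoder proves the lemma. ∎

### B. Achievability Proof

Fix a state $\rho\ne|0\rangle\langle0|$ and $\gamma>0$ such that $\gamma\operatorname{Tr}K\rho>r$. We apply Lemma 7 to

$$
\rho_\alpha=(1-\alpha)|0\rangle\langle0|+\alpha\rho,\qquad\alpha=\gamma/\sqrt n,\qquad\eta=1/n.
$$

*1) The conditional entropy.* Since $\tau_{A'BW}$ is pure, $\tau_{A'W}^s|\tau\rangle=\tau_B^s|\tau\rangle$. The trace in (7) therefore equals

$$
f(s,\alpha)=\operatorname{Tr}\big[V\rho_\alpha V^\dagger(\sigma_{\rho_\alpha}^s\otimes\omega_{\rho_\alpha}^{-s})\big].
$$

By (A1), $f$ is analytic near $(0,0)$. We have $f(0,\alpha)=1$, and $f(s,0)=1$ by (2). Furthermore,

$$
\partial_sf(0,\alpha)=H(\omega_{\rho_\alpha})-H(\sigma_{\rho_\alpha})=-\alpha\operatorname{Tr}K\rho+O(\alpha^2).
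$$

Hence $f(s,\alpha)=1-s\alpha[\operatorname{Tr}K\rho+O(s+\alpha)]$. Taking $s=n^{-1/4}$ in (7) gives

$$
H^\eta_{\min}(A'^n|W^n)\ge\gamma\sqrt n\operatorname{Tr}K\rho-O(n^{1/4}\log n).
$$

So the first condition in (10) holds for large $n$.

*2) The input entropy.* The largest eigenvalue of $\rho_\alpha$ is $1-q$, where $q=\alpha\operatorname{Tr}\Pi_\perp\rho+O(\alpha^2)$ and $\operatorname{Tr}\Pi_\perp\rho>0$. Thus $\operatorname{Tr}\rho_\alpha^{1+s}\le1-q+q^{1+s}$. For each fixed $s\in(0,1]$, (7) without conditioning gives

$$
\liminf_n\frac{H^\eta_{\min}(A'^n)}{\sqrt n}\ge\frac{\gamma\operatorname{Tr}\Pi_\perp\rho}s.
$$

Letting $s\to0$ shows that the left side is infinite. Since $\log(M_nT_nE_n)=O(\sqrt n)$, the remaining conditions of Lemma 7 hold for large $n$.

*3) The audit.* Lemma 7 and (4) give keyless codes with $\varepsilon\to0$ and

$$
P\to\exp\big(-\tfrac14\gamma^2\|\omega_\rho-\omega_0\|_*^2\big).
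$$

If $r<0$, then $\gamma$ may be arbitrarily small. If $r>0$ and $\kappa>0$, choose $\rho$ with $\operatorname{Tr}K\rho/\|\omega_\rho-\omega_0\|_*$ close to $\kappa$, and let $\gamma$ decrease to $r/\operatorname{Tr}K\rho$. In both cases, a diagonal sequence of codes attains the stated limit.

### C. Converse Proof

Only $r>0$ needs proof. Fix $\kappa'>\kappa$.

*1) An observable for Willie.* By (5), (A2) and the equivalence of norms, there is $\beta>0$ such that

$$
\operatorname{Tr}(K+\beta\Pi_\perp)\rho\le\kappa'\|\omega_\rho-\omega_0\|_*\quad\text{for all }\rho.
$$

By (3), the right side is the maximum of $\operatorname{Tr}X\omega_\rho$ over the compact convex set of Hermitian $X$ with $\operatorname{Tr}\omega_0X=0$ and $\operatorname{Tr}\omega_0X^2\le\kappa'^2$. The minimax theorem provides one such $X$ that works for every $\rho$. That is,

$$
\Lambda:=V^\dagger(\mathbb 1\otimes X)V-K\ge\beta\Pi_\perp.
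$$

Since $\Lambda\ge0$ and $\langle0|\Lambda|0\rangle=0$, we have $\Lambda|0\rangle=0$. Lemma 6 with this $X$ and $\xi=\sigma_0$ gives

$$
Z_\theta=\mathbb 1-\theta\Lambda+O(\theta^2). \tag{11}
$$

*2) The innocent matrix element.* By (2), $\langle0|Z_\theta|0\rangle=g(\theta,\theta)$, where

$$
g(s,t)=\operatorname{Tr}[\omega_0^{2-s}\zeta_t^{s-1}].
$$

This function is analytic near $(0,0)$. It satisfies $g(s,0)=1$ and $\partial_tg(s,0)=(s-1)\operatorname{Tr}\omega_0X=0$. Moreover,

$$
g(0,t)=\operatorname{Tr}[\omega_0(\mathbb 1+tX)^{-1}]=1+t^2\operatorname{Tr}\omega_0X^2+O(t^3).
$$

Therefore

$$
\langle0|Z_\theta|0\rangle\le1+\kappa'^2\theta^2+O(\theta^3). \tag{12}
$$

*3) The norm.* Let $v$ be a unit vector and $w=\|\Pi_\perp v\|$. By (11), (12) and $\Lambda|0\rangle=0$,

$$
\langle v|Z_\theta|v\rangle\le1+\kappa'^2\theta^2+O(\theta^3)+O(\theta^2)\,w-\beta\theta w^2.
$$

The maximum over $w$ of the last two terms is $O(\theta^3)$. Hence $\Psi(\theta)\le1+\kappa'^2\theta^2+O(\theta^3)$, and Lemma 5 yields

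$$
\log P_n^*\le-\theta\log\frac{M_nT_n}{E_n}+n\kappa'^2\theta^2+O(n\theta^3).
$$

With $\theta=r/(2\kappa'^2\sqrt n)$, the right side tends to $-r^2/4\kappa'^2$. Let $\kappa'$ decrease to $\kappa$. ∎

## V. Proof of Theorem 3 (Unentangled Codewords)

Fix the best key value and, for each message, the best pure component $\phi_m$ of the input. This does not decrease $P$. By (8),

$$
P_m=|\langle\psi|^{\otimes n}D_mV^{\otimes n}|\phi_m\rangle|^2,\qquad\sum_mD_m^\dagger D_m\le\mathbb 1.
$$

Put $Z=V^\dagger(\sigma_0^{-1}\otimes\omega_0)V$. Cauchy–Schwarz with the weight $(\sigma_0\otimes\omega_0^{-1})^{\otimes n}$ gives

$$
P_m\le q_m\langle\phi_m|Z^{\otimes n}|\phi_m\rangle,\qquad q_m=\operatorname{Tr}[D_m\sigma_0^{\otimes n}D_m^\dagger], \tag{13}
$$

and $\sum_mq_m\le1$. By (2), $Z|0\rangle=|0\rangle$.

Injectivity gives $\mu\in(0,1]$ with $\|\mathcal N^c(Y)\|_2\ge\mu\|Y\|_2$ for all $Y$. Singular values multiply under tensor products, so $(\mathcal N^c)^{\otimes\ell}$ satisfies the same bound with $\mu^\ell$. Set $a=\|Z\|/\mu^2$ and $c=2a^b$.

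Let $\varphi$ be a factor of $\phi_m$ on $\ell\le b$ uses. Let $\omega_\varphi$ be Willie's output for it, and put $F_\varphi=F(\omega_\varphi,\omega_0^{\otimes\ell})$. Then

$$
\begin{aligned}
1-|\langle0^\ell|\varphi\rangle|^2&=\tfrac12\big\||\varphi\rangle\langle\varphi|-|0^\ell\rangle\langle0^\ell|\big\|_2^2\\
&\le\tfrac12\mu^{-2b}\|\omega_\varphi-\omega_0^{\otimes\ell}\|_1^2\le2\mu^{-2b}(1-F_\varphi),
\end{aligned}
$$

where the last step is the Fuchs–van de Graaf inequality. Since $Z^{\otimes\ell}$ fixes $|0^\ell\rangle$ and has norm at most $\|Z\|^b$,

$$
\langle\varphi|Z^{\otimes\ell}|\varphi\rangle\le1+c(1-F_\varphi)\le F_\varphi^{-c}. \tag{14}
$$

The decoder does not change the marginal on $W^n$. Monotonicity of fidelity thus gives $P_m\le\prod_\varphi F_\varphi$. Multiplying (14) over the blocks and using (13), we get $P_m^{1+c}\le q_m$. By convexity,

$$
P^{1+c}\le\frac1M\sum_mP_m^{1+c}\le\frac1M.\qquad∎
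$$

## VI. Proof of Theorem 4 (General Channels)

### A. The Factor of Two

The upper bound is Lemma 5. For the lower bound we use the noncommutative little Grothendieck inequality of Pisier, with Haagerup's constant [23]. It states that every bounded linear map $u$ from a $C^*$-algebra to a Hilbert space satisfies

$$
\sum_i\|u(x_i)\|^2\le\|u\|^2\Big(\Big\|\sum_ix_i^\dagger x_i\Big\|+\Big\|\sum_ix_ix_i^\dagger\Big\|\Big). \tag{15}
$$

Again take $n=1$. For an $M\times M$ block matrix $x$ whose entries act on $\mathcal H_B$, define

$$
u(x)=M^{-1/2}\bigoplus_{m=1}^MV^\dagger x_{1m}|\psi\rangle.
$$

If $\|x\|\le1$, the operators $D_m=x_{1m}^\dagger$ satisfy $\sum_m D_m^\dagger D_m\le\mathbb 1$, so they can be completed to a decoder. With codewords parallel to $V^\dagger x_{1m}|\psi\rangle$, the success probability is at least $\|u(x)\|^2$. Hence $\|u\|^2\le P_1^*(M,1,1)$.

Let $J$ be feasible for $S_1(M)$. Compressing $W$ to $\operatorname{supp}\omega_0$ preserves feasibility and the objective. We can then write $J=\sum_jY_j|\Gamma\rangle\langle\Gamma|Y_j^\dagger$, where each $Y_j$ acts on $\mathcal H_B$ and vanishes on $\ker\sigma_0$. The constraints become

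$$
\sum_jY_j^\dagger Y_j\le\mathbb 1,\qquad\sum_jY_jY_j^\dagger\le\mathbb 1/M.
$$

Apply (15) to the matrices $|1\rangle\langle m|\otimes Y_j$, indexed by $(m,j)$. The left side is $\operatorname{Tr}GJ$, and both norms in the parentheses are at most one. This proves (a).

### B. The Capacity

Let $\rho$ attain $C_{\rm lin}$. For the state $\tau$ of Lemma 7,

$$
H(A')\ge H(A'|W)=H(\sigma_\rho)-H(\omega_0)=C_{\rm lin}.
$$

If $\mathsf R<C_{\rm lin}$, then (7) with $\eta=1/n$ and a small fixed $s$ verifies (10) for $E=1$. The dimension condition holds because $C_{\rm lin}\le\log d_A$. As $\omega_\rho=\omega_0$, Lemma 7 gives $P\to1$.

For the converse, consider the leading term $V^\dagger\Pi_0V$ of (9). Its largest eigenvalue is one. The states supported on that eigenspace form the compact convex set

$$
\mathcal S=\{\rho:\operatorname{supp}\omega_\rho\subseteq\operatorname{supp}\omega_0\}.
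$$

First-order perturbation of the largest eigenvalue gives

$$
\|Z_\theta\|=1+\theta\max_{\rho\in\mathcal S}\big\{-\operatorname{Tr}\sigma_\rho\log\xi+\operatorname{Tr}\omega_\rho(\log\omega_0-X)\big\}+o(\theta).
$$

The expression in braces is affine in $\rho$, and convex and continuous in $(\xi,X)$. By Sion's minimax theorem, the infimum over $(\xi,X)$ can be exchanged with the maximum.

The infimum over $X$ is $-\infty$ unless $\omega_\rho=\omega_0$. In that case, the infimum over $\xi$ is $H(\sigma_\rho)-H(\omega_0)$. Lemma 6 therefore gives

$$
\limsup_{\theta\to0}\frac{\log\Psi(\theta)}\theta\le C_{\rm lin}.
$$

If $\mathsf R>C_{\rm lin}$, some $\theta$ satisfies $\theta\mathsf R>\log\Psi(\theta)$. Lemma 5 completes the proof of (b).

### C. The Exponent

Tensor products of feasible operators show that $S_{n+n'}(NN')\ge S_n(N)S_{n'}(N')$. Hence, for every real $\mathsf R$,

$$
e(\mathsf R):=\lim_n\tfrac1n\log S_n(e^{n\mathsf R})=\sup_n\tfrac1n\log S_n(e^{n\mathsf R})
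$$

exists and is midpoint concave. It is finite by Lemma 5 and $S_1>0$. The function $S_n(N)$ is nonincreasing, and rescaling $J$ shows that $NS_n(N)$ is nondecreasing. Thus $e$ is concave, with slopes in $[-1,0]$.

We claim that

$$
e^*(\theta):=\sup_{\mathsf R}\,[e(\mathsf R)+\theta\mathsf R]=\log\Psi(\theta),\qquad0<\theta<1. \tag{16}
$$

Lemma 5 gives "$\le$". To prove "$\ge$", fix $0<c<\Psi(\theta)$.

*1) A dual operator.* The map $(\xi,\zeta)\mapsto\xi^\theta\otimes\zeta^{1-\theta}$ is jointly operator concave, by the tensor form of Lieb's theorem [24]. So the Hermitian operators dominated by some $\xi^\theta\otimes\zeta^{1-\theta}$, with $\xi,\zeta$ states, form a closed convex set. This set does not contain $G/c$.

A separating functional is positive, because the set is closed under subtracting positive operators. Adding a small multiple of the identity and rescaling, we obtain $J>0$ with

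$$
\operatorname{Tr}GJ>c,\qquad\max_{\xi,\zeta}\operatorname{Tr}J(\xi^\theta\otimes\zeta^{1-\theta})=1.
$$

Let $(\xi,\zeta)$ be a maximizer. The equality case of Hölder's inequality, in each variable separately, gives

$$
\operatorname{Tr}_W[J(\mathbb 1\otimes\zeta^{1-\theta})]=\xi^{1-\theta},\qquad\operatorname{Tr}_B[J(\xi^\theta\otimes\mathbb 1)]=\zeta^\theta. \tag{17}
$$

In particular, $\xi$ and $\zeta$ are invertible. Both identities pass to tensor powers.

*2) Pinching.* Let $x$ and $y$ be eigenvalues of $\xi^{\otimes n}$ and $\zeta^{\otimes n}$, and let $J_{xy}$ be the compression of $J^{\otimes n}$ to the product of their eigenspaces. There are $\nu\le(n+1)^{d_B+d_W}$ such blocks. By (17),

$$
\operatorname{Tr}_{W^n}J_{xy}\le(x/y)^{1-\theta}\,\mathbb 1,\qquad\operatorname{Tr}_{B^n}J_{xy}\le(y/x)^\theta\,\mathbb 1.
$$

With $N=y/x$, the operator $N^{-\theta}J_{xy}$ is therefore feasible for $S_n(N)$. The pinching inequality $J^{\otimes n}\le\nu\sum_{x,y}J_{xy}$ shows that some block has $\operatorname{Tr}G^{\otimes n}J_{xy}\ge c^n/\nu^2$. For that block,

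$$
e^*(\theta)\ge\tfrac1n\log[N^\theta S_n(N)]\ge\log c-\tfrac2n\log\nu.
$$

Let $n\to\infty$ and then $c\to\Psi(\theta)$. This proves (16).

*3) Duality.* The function $e^*$ is convex, lower semicontinuous and infinite outside $[0,1]$. Its values at the endpoints are limits of its interior values. Legendre duality gives

$$
e(\mathsf R)=\inf_{0<\theta<1}[\log\Psi(\theta)-\theta\mathsf R].
$$

Rounding $e^{n\mathsf R}$ up to an integer changes $S_n$ by a factor of at most two. Part (a) now gives (c). ∎

## VII. Summary and Discussion

To pass the audit, Bob must return a purification of Willie's state. He can keep only the entropy that he receives in excess of this purification. On the linear scale that excess is $H(\sigma_\rho)-H(\omega_0)$. Near the innocent input it is, to first order, the expectation of $K$. This explains why the formulas are single-letter and why bits and qubits draw on the same budget. A key does not help because the success probability is an average over key values of a test that does not depend on the key.

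The results concern isometric channels with a pure innocent input. The constant $2\kappa$ is specific to the audit probability $\delta$, and we have not determined the corresponding constant at a fixed trace distance. If (A1) or (A2) fails and $C_{\rm lin}=0$, Theorem 4 still gives the classical success probability within a factor of two, but we have not identified the sublinear growth law. Finally, Theorem 3 shows that, under its assumptions, the square root law requires entanglement across $\Omega(\log n)$ channel uses. We do not know the smallest block length that suffices.
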